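# When Finitely Many Normal Forms Solve an Integer Linear Programme over a Cone for Every Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

A pure Integer Linear Programme over a Cone (ILPC), with a nonsingular integer matrix and a rational objective having a unique LP optimum, can be put into Williams' Modified Hermite Normal Form (MHNF). The change of variables depends on the objective. We determine the matrices for which finitely many changes of variables produce the sign pattern of the MHNF for all such objectives. After two elementary reductions, their lattices are the direct sums of blocks of dimension at most two and of cyclic mixed-radix blocks. This can be recognised in polynomial time.

For every other fixed matrix, the integer objectives of size at most $H$ need $\Omega(H)$ forms, the coefficients needed in the worst case are of order exactly $H$, and some real objective has no form at all. For every matrix, the real objectives without a form have less than full Hausdorff dimension.

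## 1 Introduction

In a Linear Programme (LP) over a simplicial cone, one basis is optimal for every dual feasible objective. The corresponding ILPC is the group problem of Gomory [8], and its solution varies with the objective. Williams [15] constructs its value function by a unimodular change of variables which puts the coefficients into MHNF. In [16] he uses the same form to project out the variables. The essential feature of the MHNF is its sign pattern: each constraint has one positive coefficient, and the objective has no negative one. Such systems have a least solution, as in Cottle and Veinott [3] and Chandrasekaran [2].

These matrices also arise in chip-firing. Perkinson, Perlman and Wilmes [13] show that every full-rank sublattice of $\mathbb Z^n$ has a basis which is the reduced Laplacian of a directed graph. Farrell and Levine [5] give a variant with bounded entries, computable in polynomial time.

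Each of these constructions deals with one rational objective. The aim in [16], however, is a solution as a function of all the coefficients, the objective included. For a fixed matrix the objectives fall into finitely many classes, each with a common optimal solution for every right-hand side (see Sturmfels and Thomas [14]). It is therefore natural to ask:

*Do finitely many changes of variables produce the sign pattern of the MHNF for every objective?*

We know of no earlier treatment of this question. Theorem 12 answers it for every matrix. It also shows that finitely many forms suffice exactly when every real objective has one. It follows that the theorem of [13] is false for real lattices in every dimension $n\ge3$. Theorem 13 shows that, even so, almost every objective has a form.

We treat only the pure integer case. We keep the signs of the MHNF but do not require its zeros, so our negative results apply in particular to the MHNF itself.

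**The model.** Let $A$ be a nonsingular $n\times n$ integer matrix, let $b\in\mathbb Z^n$, and consider

$$\mathbf{M1}:\quad \text{Min } cx\quad\text{subject to}\quad Ax\ge b,\quad x\in\mathbb Z^n .$$

As in [16] we assume that the LP optimum is unique. This means that $c=wA$ for a row vector $w>0$. We call either $c$ or $w$ an *objective*. Put $L=A\mathbb Z^n$ and $\Delta=|\det A|$, so that $\Delta\mathbb Z^n\subseteq L$.

A unimodular substitution $x=Ey$ gives

$$\mathbf{M2}:\quad \text{Min } (wB)y\quad\text{subject to}\quad By\ge b,\quad y\in\mathbb Z^n ,$$

where the columns $B_1,\dots,B_n$ of $B=AE$ are a basis of $L$. We call a basis $B$ of $L$ a *form* if its off-diagonal entries are non-positive and $wB\ge0$ for some $w>0$. The form *serves* the objectives in the cone

$$K(B)=\{w\in\mathbb R^n: wB\ge 0\}.$$

Each column of a form has exactly one positive entry. The row interchanges of the MHNF can be undone by interchanging the corresponding columns, so an MHNF gives a form serving its objective.

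Consider the integer objectives $c$ with $\|c\|_\infty\le H$. Let $N(H)$ be the least number of forms which together serve them all. Let $R(H)$ be the least $R$ such that each of them is served by a form with entries of absolute value at most $R$. Constants implied by $O$, $\Omega$ and $\Theta$ may depend on $A$.

The surplus vectors $s=Ax-b$ give the *corner polyhedra*

$$P_b=\operatorname{conv}\{s\in\mathbb Z^n: s\ge0,\ s+b\in L\}.$$

Their unbounded edges are parallel to the axes. Following the terminology of Fujishige et al. [6], we call $L$ *polybasic* if every edge of every $P_b$ has a direction with at most two non-zero entries.

We write $\wedge$ for the componentwise minimum, $v^+$ and $v^-$ for the positive and negative parts of $v$, and $e_i$ for unit vectors. For a column $g$ we put $g^\perp=\{w:wg=0\}$.

**Basic properties.** The first theorem is the construction of [15], [13] and [5], with an estimate in terms of the objective.

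**Theorem 1** *Every integer $w>0$ is served by a form whose entries have absolute value at most $\Delta\|w\|_1$. Hence $R(H)=O(H)$.*

**Proof.** Renumber so that $w_n$ is the least entry of $w$. Put $L_1=L$ and
$$L_j=\{s\in L: ws=0,\ s_1=\dots=s_{j-2}=0\},\qquad 2\le j\le n+1 .$$
For $i<n$ the vector $f_i=\Delta(w_ne_i-w_ie_n)$ lies in $L_{i+1}$.

Choose $B_1\in L$ with $wB_1=\delta_1$, the least positive value of $w$ on $L$. For $j\ge2$ choose $B_j\in L_j$ with $B_{j-1,j}=-\delta_j$, where $\delta_j$ is the least positive value of $s_{j-1}$ on $L_j$. These columns are a basis of $L$ and $wB\geq0$. The vectors $\Delta e_n$ and $f_{j-1}$ show that every $\delta_j\le\Delta w_n$.

For $j<n$, add multiples of $f_{j+1},\dots,f_{n-1}$ to $B_j$ so that $-\Delta w_n<B_{ij}\le0$ for $j<i<n$. Then add a multiple of $f_j$ so that $-\Delta w_j<B_{nj}\le 0$. These vectors lie in $L_{j+1}$, so we still have a basis, and it is now a form. With $w_0=1$, the known value of $wB_j$ gives
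$$0<w_jB_{jj}\le\Delta w_n\Big(w_{j-1}+\sum_{j\le i<n}w_i\Big)\le \Delta w_j\|w\|_1\qquad(1\le j\le n).$$
Finally, if $c$ is integer then $\Delta cA^{-1}$ is an integer vector of norm $O(\|c\|_\infty)$. ■

The facts in the next theorem are of a standard kind. For (iii) see [2] and [3], and for the device in (iv) see Guzmán and Klivans [9].

**Theorem 2** *Let $B$ be a form.*

*(i) $B^{-1}\ge0$. Hence $K(B)$, which is generated by the rows of $B^{-1}$, lies in $\mathbb R^n_+$.*

*(ii) If $w,w'\in K(B)$ then $w\wedge w'\in K(B)$.*

*(iii) For each $b$, one vertex of $P_b$ minimises every $w\in K(B)$.*

*(iv) Let $h\in L$, $z=B^{-1}h$ and $u=Bz^+$. Then $u\in L$, $u\le h^+$, and $wu\ge0$ for all $w\in K(B)$.*

**Proof.** (i) For some $w>0$ we have $w(B+\varepsilon I)>0$ for all $\varepsilon>0$. So $B+\varepsilon I$ is a nonsingular M-matrix and has a non-negative inverse [1, Chapter 6]. Let $\varepsilon\to0$.

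(ii) If $w_j\le w'_j$ then $(w\wedge w')B_j\ge wB_j\ge0$. The other case is symmetric.

(iii) The same argument, applied to rows, shows that the feasible set of **M2** is closed under $\wedge$. It is non-empty, and by (i) it is bounded below by $B^{-1}b$. It therefore has a least element $y^*$. The point $By^*-b$ minimises all of the full-dimensional cone $K(B)$ over $P_b$, and so is a vertex.

(iv) If $z_i\ge0$ then $u_i\le(Bz)_i=h_i$. If $z_i<0$ then $u_i\le0$. Also $wu=(wB)z^+\geq0$. ■

**Obstructions.** A form $B$ *crosses* $g\in L$ if $B^{-1}g$ has entries of both signs. Equivalently, $K(B)$ has points strictly on both sides of $g^\perp$.

A *barrier* is a pair $(g,U)$, where $g$ is a primitive vector of $L$ and $U$ is an open set of objectives meeting $g^\perp$, such that no form serving a point of $U$ crosses $g$. Such a $g$ has entries of both signs. Thus, if $g$ has at least three non-zero entries, we may change its sign and renumber so that $g_1,g_2>0$.

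**Theorem 3** *The primitive vector $g\in L$ along any bounded edge of a corner polyhedron belongs to a barrier $(g,U)$.*

**Proof.** Let the edge join $s$ and $t$. Let $U$ consist of the $w>0$ for which $\min(ws,wt)<ws'$ for every other vertex $s'$. This set is open. It contains the objectives whose optimal face is the edge, so it meets $g^\perp$.

If $B$ serves a point of $U$, the vertex in Theorem 2(iii) must be $s$ or $t$. Hence $w(s-t)$ does not change sign on $K(B)$. ■

**Theorem 4** *If $L$ is not polybasic then $N(H)=\Omega(H)$ and $R(H)=\Theta(H)$.*

**Proof.** By Theorem 3 there is a barrier $(g,U)$ with $g_1,g_2>0$. After scaling $U$ we may choose an integer point $\bar w\in U\cap g^\perp$. For a large integer $\nu$ put
$$v^t=g_2e_1+2t(g_2e_1-g_1e_2),\qquad w^t=\nu\bar w+v^t,\qquad t=1,\dots,\lfloor\eta\nu\rfloor .$$
Here $\eta>0$ is a constant so small that every $w^t/\nu$ lies in $U$. The objectives $w^tA$ are integer and have norm $O(\nu)$.

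We have $w^tg=g_1g_2>0$. So if $B$ serves $w^t$, then $\rho g\ge0$ for all $\rho\in K(B)$. But for $t<t'$,
$$(w^t\wedge w^{t'})g=g_1g_2\,\big(1-2(t'-t)\big)<0 .$$
By Theorem 2(ii) no form serves two of the $w^t$. Thus $N(H)=\Omega(H)$.

Similarly $(\nu\bar w\wedge w^1)g=-2g_1g_2<0$. So a form $B$ serving $w^1$ does not serve $\bar w$, and some column has $\bar wB_j\le-1$. Since $w^1B_j\ge0$, we get $v^1B_j\ge\nu$. As $v^1$ does not depend on $\nu$, this gives $R(H)=\Omega(H)$. Theorem 1 gives the upper bound. ■

To find an objective with no form, we show that one barrier creates others near it. These are obtained without reference to the edges of the corner polyhedra. Call a barrier *one-sided* if $g$ has exactly one negative entry and at least two positive entries.

**Theorem 5** *Let $g$ have support $S$ and exactly one negative entry $g_k$. Let $h\in L$ be supported in $S$, and put $M=\max_{j\in S\setminus\{k\}}|h_j|/g_j$. Let $B$ be a form with $B^{-1}g\ge0$ which serves $w>0$. Then $u=B(B^{-1}h)^+$ satisfies*
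$$wu\le|wh|+2M\,wg .$$

**Proof.** Take $\rho\in K(B)$, and put $\theta=\rho_k/w_k\geq0$ and $\delta=\rho-\theta w$, so that $\delta_k=0$. The vector $\rho\wedge\theta w=\theta w-\delta^-$ lies in $K(B)$, and so has non-negative product with $g$. Thus $\delta^-g\le\theta\,wg$, and
$$\sum_{j\ne k}g_j|\delta_j|=\delta g+2\delta^-g\le\rho g+\theta\,wg .$$
Hence
$$|\rho h|\le\theta|wh|+M(\rho g+\theta\,wg).\tag{1}$$

Let $r_i$ be row $i$ of $B^{-1}$, and put $\rho^i=(wB_i)r_i\in K(B)$. These vectors sum to $w$, so their values of $\theta$ sum to $1$. Also $wu=\sum_i(\rho^ih)^+$. Adding (1) over the $\rho^i$ gives the result. ■

**Theorem 6** *If $(g,U)$ is a one-sided barrier, there is a one-sided barrier $(h,U')$ with $U'\subseteq\{w\in U: wg>0\}$.*

**Proof.** Let $g$ have support $S$, with $g_1,g_2>0$, and take $w^0\in U\cap g^\perp$.

*(i) The choice of $h$.* Let $d$ be supported on $S$, with $d_j=1$ for $j\in S\setminus\{1\}$ and with $d_1<0$ chosen so that $w^0d=0$. It is not parallel to $g$.

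Let $L_S$ consist of the vectors of $L$ supported in $S$. The lattice $L_S/\mathbb Zg$ has rank $|S|-1\ge2$. It therefore has primitive vectors whose lengths tend to infinity and whose directions tend to that of the image of $d$. Lifting them to $L_S$, each within a bounded distance of the appropriate real lift, gives vectors whose directions tend to that of $d$. So we can choose $h\in L_S$ such that:

- $g,h$ is a basis of $L\cap\operatorname{span}(g,h)$;
- $h$ has the same signs as $d$;
- $U$ meets $g^\perp\cap h^\perp$.

Thus $h$ is primitive, $h_1<0<h_2$, and $h$ has one negative and at least two positive entries. Avoiding countably many proper subspaces, choose $\bar w\in U\cap g^\perp\cap h^\perp$ so that the only $u\in L$ with $\bar wu=0$ are those in $\mathbb Zg+\mathbb Zh$.

*(ii) The choice of $U'$.* Let $V\subset U$ be a closed ball about $\bar w$. Let $F$ be the set of $u\in L$ such that $u\le h^+$ and $wu\ge0$ for some $w\in V$. This set is finite, because $h^+-u$ is a non-negative integer vector of bounded cost.

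Let $M$ be as in Theorem 5. Let $U'$ be the set of interior points $w$ of $V$ for which $wg>0$ and
$$|wu|>|wh|+2M\,wg\quad\text{for all }u\in F\setminus(\mathbb Zg+\mathbb Zh),\tag{2}$$
$$wu<0\quad\text{for all }u=\alpha h+\beta g\in F\text{ with }\beta<0.\tag{3}$$
The set $U'$ is open. Condition (2) holds at $\bar w$, and hence near it. Condition (3) holds whenever $wh=0$ and $wg>0$. So $U'$ meets $h^\perp$.

*(iii) The barrier property.* Let $B$ serve $w\in U'$. As $B$ does not cross $g$ and $wg>0$, we have $B^{-1}g\ge0$. Put $z=B^{-1}h$ and $u=Bz^+$. By Theorem 2(iv), $u\in F$ and $wu\ge0$. By Theorem 5 and (2), $u=\alpha h+\beta g$ for integers $\alpha,\beta$. By (3), $\beta\ge0$.

Suppose that $\beta\ge1$. If $\alpha\le0$ then $u_1\ge g_1>0=h_1^+$. If $\alpha\ge1$ then $u_2>h_2=h_2^+$. Both contradict $u\le h^+$.

So $u=\alpha h$, and $u\le h^+$ forces $\alpha=0$ or $\alpha=1$. In the first case $z\le0$, and in the second $z\ge0$. Hence $B$ does not cross $h$. ■

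The nested construction in the next proof is in the manner of Khintchine's construction of singular vectors [11].

**Theorem 7** *If $L$ is not polybasic, some real objective is served by no form.*

**Proof.** Let $(g,U)$ be any barrier in which $g$ has at least two positive entries. Call $w^0\in U\cap g^\perp$ *generic* if the only $u\in L$ with $w^0u=0$ are the multiples of $g$. Such points exist. We claim that

$$\text{if a form } B \text{ serves a generic point, then } -g \text{ is a column of } B.\tag{4}$$

Indeed, $z=B^{-1}g$ is non-zero and has entries of one sign only, while $w^0B\ge0$ and $(w^0B)z=0$. So $w^0B_j=0$ for some $j$, which gives $B_j=\pm g$. As $B_j$ has only one positive entry, $B_j=-g$.

Theorem 3 supplies such a barrier. If its vector $g$ also has two negative entries, then by (4) no form serves a generic point, and we have finished.

Otherwise the barrier is one-sided. Enumerate the forms as $B^1,B^2,\dots$. Given a one-sided barrier $(g,U)$ and a form $B^\nu$, take a generic point $w^0$ and an open ball $U^0$ about it whose closure lies in $U$. If $w^0\notin K(B^\nu)$, take $U^0$ disjoint from $K(B^\nu)$. If $w^0\in K(B^\nu)$, then $wg\le0$ on $K(B^\nu)$ by (4).

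In either case Theorem 6, applied to $(g,U^0)$, gives a one-sided barrier $(h,U')$ in which $U'$ misses $K(B^\nu)$ and has compact closure inside $U$. Repeat this for $\nu=1,2,\dots$. The nested sets have a common point, and no form serves it. ■

**The polybasic lattices.** Let $G=\mathbb Z^n/L$, let $\gamma_i$ be the class of $e_i$, and let $C_i$ be the subgroup generated by $\gamma_i$.

Suppose that the indices $j$ in a set $S$ are given positive prices $w_j$ which are linearly independent over $\mathbb Q$. An *$S$-representation* of $\gamma\in G$ is a non-negative integer vector $s$, supported in $S$, with $\sum s_j\gamma_j=\gamma$. If there is one, there is a unique cheapest one.

**Theorem 8** *Let $L$ be polybasic and $i\notin S$. Let $f(l)$ be the least cost of an $S$-representation of $l\gamma_i$, or $\infty$ if there is none. Suppose that $k\geq1$, $0<f(k)<\infty$ and $f(k)/k<f(l)/l$ for $1\le l<k$. Then the cheapest $S$-representation $t$ of $k\gamma_i$ has exactly one non-zero entry.*

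**Proof.** Put $w_i=f(k)/k$, and give the remaining indices prices greater than $f(k)$. Consider the non-negative integer vectors $s$ in the class $k\gamma_i$.

Those which use a remaining index cost more than $f(k)$. So do those with $s_i=k-l$ and $0<l<k$, since they cost at least $(k-l)w_i+f(l)$. Hence the only optimal vectors are $ke_i$ and $t\neq0$. They are the ends of an edge, so $ke_i-t$ has at most two non-zero entries. ■

**Theorem 9** *Let $L$ be polybasic.*

*(i) If $i\notin S\neq\emptyset$, then $C_i\cap\sum_{j\in S}C_j$ is contained in $C_j$ for a single $j\in S$.*

*(ii) If $C_1=C_2$ and $\gamma_1\ne\gamma_2$, then every $C_l$ either contains $C_1$ or meets it only in $0$.*

**Proof.** (i) If the intersection is non-zero, apply Theorem 8 with the least $k$ for which $f(k)<\infty$. The element $k\gamma_i$ generates the intersection.

(ii) Suppose that $D=C_1\cap C_l$ has index $d$ in $C_1$, where $1<d<m=|C_1|$. Write $\gamma_1=t\gamma_2$ with $2\le t<m$. Then $t$ is coprime to $m$, so $d$ does not divide $t$.

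Apply Theorem 8 with $i=1$, $k=1$, $S=\{2,l\}$ and $w_2>\Delta w_l$. A value $s_2\geq0$ occurs in a representation of $\gamma_1$ exactly when $s_2\equiv t\pmod d$, and it then occurs with $s_l<\Delta$. So the cheapest representation has $s_2=t\bmod d>0$. Therefore it has $s_l=0$, which gives $t<d$.

Now apply Theorem 8 with $i=l$, $S=\{1,2\}$, and both prices close to $1$. Choose $k$ to minimise $f(k)$ over $1\le k<|C_l|$. The hypotheses hold, so the cheapest non-zero element of $D$ is represented by $s$ copies of just one of $\gamma_1,\gamma_2$. Then $d$ divides $s$, so $s\geq d$. But
$$d\gamma_2=\gamma_1+(d-t)\gamma_2$$
represents a non-zero element of $D$ with at most $d-1$ terms. This is cheaper, a contradiction. ■

A *cyclic block* is a lattice in $\mathbb Z^k$, $k\ge3$, with a basis
$$a_1e_1-e_2,\quad a_2e_2-e_3,\quad\dots,\quad a_ke_k-e_1,$$
where the $a_j\ge2$ are integers. Its index is $m=a_1\cdots a_k-1$. Equivalently it is the set of solutions of
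$$s_1+a_1s_2+a_1a_2s_3+\dots+a_1\cdots a_{k-1}s_k\equiv0\pmod{a_1\cdots a_k-1}.$$
This is mixed-radix arithmetic in which a carry from the last digit returns to the first.

**Theorem 10** *Let $L$ be polybasic, and let $\gamma_1,\dots,\gamma_k$, $k\ge3$, be distinct generators of one cyclic subgroup of order $m$. Number them so that $\gamma_j=p_j\gamma_1$ with $1=p_1<p_2<\dots<p_k<m$. Then*
$$p_2\mid p_3\mid\dots\mid p_k\mid m+1.\tag{5}$$
*Consequently the vectors of $L$ supported in $\{1,\dots,k\}$ form a cyclic block.*

**Proof.** For $i\ne j$ define $p(i,j)\in\{2,\dots,m-1\}$ by $\gamma_j=p(i,j)\gamma_i$.

Take $S=\{i,j\}$, $p=p(i,j)$, $w_i=1$ and $w_j=p-\varepsilon$, with $\varepsilon>0$ small and irrational. For $0\le q<m$, every representation of $q\gamma_i$ has $s_i+ps_j\equiv q\pmod m$. So the cheapest one is
$$(s_i,s_j)=(q\bmod p,\ \lfloor q/p\rfloor),\quad\text{at cost } q-\varepsilon\lfloor q/p\rfloor.\tag{6}$$
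By Theorem 8, applied to $\gamma_l$ itself, $p(i,j)<p(i,l)$ implies that $p(i,j)$ divides $p(i,l)$. Thus, for distinct $i,j,l$,
$$p(i,j)<p(i,l)\ \Longrightarrow\ p(i,l)=p(i,j)\,p(j,l).\tag{7}$$
This proves all of (5) except the last divisibility.

Put $p=p(1,2)$, $q=p(1,k)$ and $v=p(k,1)$. By (7), $p(2,k)<p(1,k)$. Hence (7) excludes $p(2,1)<p(2,k)$, and gives $p(2,1)=p(2,k)v>v$. This in turn excludes $p(k,2)<p(k,1)$. So $p(k,2)=vp$, and in particular $vp<m$.

Let $a=\lceil m/q\rceil$ and $\rho=aq-m$. Then $2\le a<m$ and $0\le\rho<q$. Since $p$ divides $q$ and is coprime to $m$, it does not divide $\rho$.

Use the prices above on $S=\{1,2\}$, and consider the multiples of $\gamma_k$. By (6), $f(l)/l=q-\varepsilon q/p$ for $l<a$, while $0<f(a)/a<q/2$. So Theorem 8 applies to $a\gamma_k=\rho\gamma_1$. Its cheapest representation has $s_1\ne0$, hence $s_2=0$, and so $0<\rho<p$.

Now $a\gamma_k=\rho v\gamma_k$, and both $a$ and $\rho v$ lie between $1$ and $m-1$. So $a=\rho v$. But $vq\equiv1\pmod m$ and $vq>1$, so $vq>m$ and $a\le v$. Therefore $\rho=1$ and $aq=m+1$, which completes (5).

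Put $a_j=p_{j+1}/p_j$ for $j<k$, and $a_k=a$. The vectors $a_je_j-e_{j+1}$, with indices taken modulo $k$, lie in $L$. Their determinant is $m$, which is the index in $\mathbb Z^k$ of the lattice in question. So they are a basis of it. ■

We use two *reductions* of $L$.

**R1.** If an integer $d>1$ divides coordinate $i$ of every vector of $L$, divide that coordinate by $d$.

**R2.** If $e_i-e_j\in L$ with $i\ne j$, replace $L$ by $\{s\in L:s_j=0\}$ and delete coordinate $j$.

R1 divides the index by $d$. R2 keeps the index and lowers the dimension. So after at most $n+\log_2\Delta$ steps we reach a *reduced* lattice, to which neither applies. By a *direct sum* we mean a sum of lattices on disjoint sets of coordinates.

**Theorem 11** *Suppose that R1 and R2 take $L$ to a direct sum of cyclic blocks and lattices of dimension at most two. Then finitely many forms serve all real objectives.*

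**Proof.** (i) *Reductions and sums.* A finite list of forms for the result of R1 gives one for $L$, on multiplying row $i$ by $d$.

For R2, suppose that $w_j\ge w_i$. Take a form of the smaller lattice which serves the restriction of $w$. Insert a zero row $j$, and then the column $e_j-e_i$ in position $j$. This is a form of $L$ serving $w$. If $w_j<w_i$, interchange $i$ and $j$, which preserves $L$.

For direct sums use block diagonal forms.

(ii) *Dimension at most two.* Dimension one is trivial. In dimension two, the quadrant can be divided into finitely many cones, each generated by a basis of the dual lattice $\{w:wL\subseteq\mathbb Z\}$. This is the Hirzebruch–Jung subdivision [7, Section 2.6]. Write such a basis as the rows of a non-negative matrix with positive determinant. The inverse of that matrix is a form, and it serves the cone.

(iii) *Cyclic blocks.* Take indices modulo $k$. Let $q(i,j)=a_ia_{i+1}\cdots a_{j-1}$ be the product along the forward path from $i$ to $j$, with $q(i,i)=1$. Then $\gamma_j=q(i,j)\gamma_i$. Also $q(i,l)q(l,j)\ge q(i,j)$, with equality if $l$ is on that path.

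For a non-empty set $I$ of indices, let $j'$ and $j''$ be the nearest members of $I$ before and after $j$. Define
$$B_j=\begin{cases}q(j,j'')e_j-e_{j''}& j\in I,\ |I|\ge2,\\ m\,e_j& I=\{j\},\\ e_j-q(j',j)e_{j'}& j\notin I.\end{cases}$$
These columns lie in the block and have determinant $m$, so they are a basis. The off-diagonal entries are non-positive.

Given $w>0$, take
$$I=\{j: w_j\le q(i,j)w_i\text{ for all }i\}.$$
For any $j$, let $l$ minimise $q(l,j)w_l$. Then for all $i$,
$$q(l,j)w_l\le q(i,j)w_i\le q(i,l)q(l,j)w_i,$$
so $l\in I$. In particular $I$ is non-empty.

For $j\in I$ we have $wB_j\ge0$ by the definition of $I$. For $j\notin I$, the index $j'$ is on the path from $l$ to $j$, so
$$q(j',j)w_{j'}\le q(j',j)q(l,j')w_l=q(l,j)w_l\le w_j .$$
Thus $B$ serves $w$, and $2^k-1$ forms suffice. ■

We can now give the main result.

**Theorem 12** *For a nonsingular integer matrix $A$ the following are equivalent.*

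*(a) Finitely many forms serve all integer objectives.*

*(b) Every real objective is served by some form.*

*(c) $L$ is polybasic.*

*(d) Some (equivalently, every) reduced lattice obtained from $L$ is a direct sum of cyclic blocks and lattices of dimension at most two.*

*These conditions can be tested in polynomial time. When they hold, one finite list of forms serves all real objectives. When they fail, $N(H)=\Omega(H)$ and $R(H)=\Theta(H)$.*

**Proof.** If some reduced lattice is as in (d), then Theorem 11 gives the finite list, and hence (a) and (b). Each of (a) and (b) implies (c), by Theorems 4 and 7. Theorem 4 also gives the final assertion.

Suppose that (c) holds. The corner polyhedra of the result of R1 are rescalings of corner polyhedra of $L$. Those of the result of R2 are faces of corner polyhedra of $L$. So every reduced lattice obtained from $L$ is polybasic, and we may assume that $L$ is reduced.

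Let $C_i\ne0$ be maximal among $C_1,\dots,C_n$. Since R1 does not apply, some vector of $L$ has coordinate $i$ equal to $1$. Hence $C_i\subseteq\sum_{j\ne i}C_j$. By Theorem 9(i) and maximality, $C_i=C_j$ for some $j\ne i$. Since R2 does not apply, $\gamma_i\ne\gamma_j$. By Theorem 9(ii), every $C_l$ equals $C_i$ or meets it only in $0$.

Every non-zero $C_l$ lies in a maximal one, and therefore equals it. So any two different $C_l$ meet only in $0$. By Theorem 9(i) again, $G$ is the direct sum of the different $C_l$.

Put two indices in the same class when their subgroups are equal. Then $L$ is the direct sum of its sublattices supported on the classes. The $\gamma_j$ are distinct, so by Theorem 10 a class with three or more members gives a cyclic block. This proves (d).

The argument also gives the test. Reduce $L$, keeping its basis in Hermite Normal Form. Find the orders of the $\gamma_i$, the classes, and the multipliers $p_j$ by solving linear Diophantine equations. Check that the product of the orders, one for each class, equals the index. Check (5) for each class with three or more members. We have shown that these checks are necessary, and by the end of the proof of Theorem 10 they imply (d). Every step takes polynomial time, by Kannan and Bachem [10]. ■

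Note that $B$ is a form serving $w$ exactly when $\operatorname{diag}(w)B$ has non-positive off-diagonal entries and non-negative column sums. This says that it is the reduced Laplacian of a directed graph with non-negative real weights. So when (c) fails, some real lattice $\operatorname{diag}(w)L$ has no Laplacian basis. This happens for every $n\ge3$: take the direct sum of $\mathbb Z^{n-3}$ with the lattice of Example 3 below.

**Typical objectives.** We use the following consequence of Kleinbock and Mirzadeh [12, Theorem 1.2]. Let $X$ be the space of lattices of covolume one in $\mathbb R^n$. For a row $\xi=(\xi_2,\dots,\xi_n)$ put
$$u_\xi=\begin{pmatrix}1&\xi\\0&I\end{pmatrix},\qquad \phi_t=\operatorname{diag}(e^{(n-1)t},e^{-t},\dots,e^{-t}).$$

*For every non-empty open $O\subseteq X$ there is $\delta>0$ such that, for every $\Lambda\in X$, the set of $\xi$ with $\phi_tu_\xi\Lambda\notin O$ for all large integers $t$ has Hausdorff dimension at most $n-1-\delta$.*

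The passage from approximation problems to such orbits is due to Dani [4].

**Theorem 13** *For each $n$ there is $\delta_n>0$ such that, for every nonsingular $n\times n$ integer matrix $A$, the objectives served by no form have Hausdorff dimension at most $n-\delta_n$. Hence, for each $A$ and $\varepsilon>0$, there is a finite list of forms which, for all large $H$, serves all but a fraction $\varepsilon$ of the integer objectives with $\|c\|_\infty\le H$.*

**Proof.** By Theorem 11 we may assume that $n\ge3$. Let $J$ be the matrix of ones. Obtain $Y^0$ from $nI-J$ by replacing every entry of its first row by $n^{1-n}$. Then $\det Y^0=1$.

For a matrix $Y$ with rows $Y^{(1)},\dots,Y^{(n)}$, let $Z(Y,\xi)$ be the matrix with rows
$$-\sum_{j\ge2}\xi_jY^{(j)},\quad Y^{(2)},\ \dots,\ Y^{(n)}.$$
For $Y=Y^0$ and $\xi=(1,\dots,1)$ this is $nI-J$. Choose a bounded open neighbourhood $\mathcal Y$ of $Y^0$ in $SL_n(\mathbb R)$, and an open neighbourhood $\Xi$ of $(1,\dots,1)$ consisting of positive vectors. Take them so small that $Y^{(1)}>0$, and the off-diagonal entries of $Z(Y,\xi)$ are below $-1/2$, for all $Y\in\mathcal Y$ and $\xi\in\Xi$. The set $O=\{Y\mathbb Z^n:Y\in\mathcal Y\}$ is open and depends only on $n$. Let $\delta_n$ be the corresponding $\delta$.

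Let $D$ be a positive diagonal matrix such that $\Lambda=DL$ has covolume one. Suppose that $\xi\in\Xi$ and that $\phi_tu_\xi\Lambda=Y\mathbb Z^n$, with $Y\in\mathcal Y$ and $t$ large. Then $B'=u_\xi^{-1}\phi_t^{-1}Y$ is a basis of $\Lambda$, and
$$(1,\xi)B'=e^{-(n-1)t}Y^{(1)}>0,\qquad e^{-t}B'=Z(Y,\xi)+O(e^{-nt}).$$
So $D^{-1}B'$ is a form of $L$ serving $(1,\xi)D$.

It follows that the unserved objectives in the open cone $\{\lambda(1,\xi)D:\lambda>0,\ \xi\in\Xi\}$ have dimension at most $n-\delta_n$. Countably many such cones cover the positive orthant. This proves the first statement.

In particular the unserved objectives have measure zero. So finitely many forms serve all but a fraction $\varepsilon/2$ of the volume of $\{c:cA^{-1}>0,\ \|c\|_\infty\le1\}$. The served part is a finite union of convex sets, and counting integer points in its dilates gives the second statement. ■

We have not determined the exact growth of $N(H)$, or the exact dimension of the unserved set, when the conditions of Theorem 12 fail.

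## 2 Numerical Examples

**Example 1.** The model solved in [16] has
$$A=\begin{pmatrix}8&-12&-2\\4&-1&-2\\-12&4&6\end{pmatrix},\qquad b=\begin{pmatrix}3\\2\\13\end{pmatrix},\qquad c=(-1,1,1).$$
Here $L$ consists of the $s$ with $s_1,s_3$ even and $s_1+s_3\equiv0\pmod4$. After R1 on the first and third coordinates, R2 merges them. So Theorem 12(d) holds. The two forms
$$\begin{pmatrix}4&0&-2\\0&1&0\\0&0&2\end{pmatrix},\qquad\begin{pmatrix}2&0&0\\0&1&0\\-2&0&4\end{pmatrix}$$
serve the objectives with $w_3\ge w_1$ and $w_1\geq w_3$ respectively.

The given objective has $w=(1/4,\,9,\,13/4)$, so the first form applies, with $wB=(1,9,6)$. The least solution of **M2** is
$$y_3=\lceil b_3/2\rceil=7,\qquad y_2=b_2=2,\qquad y_1=\lceil(b_1+2y_3)/4\rceil=5.$$
Its value is $65$, in agreement with [16].

**Example 2.** The lattice $s_1+2s_2+4s_3\equiv0\pmod7$ is a cyclic block, and seven forms serve all objectives. The lattice $s_1+3s_2+9s_3\equiv0\pmod{26}$ is also a cyclic block. With the modulus $13$ instead, (5) fails because $9$ does not divide $14$, and no finite list suffices.

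**Example 3.** Let
$$A=\begin{pmatrix}2&0&1\\0&2&1\\0&0&1\end{pmatrix},$$
so that $L$ consists of the vectors whose entries all have the same parity. One corner polyhedron has just the two vertices $(1,1,0)$ and $(0,0,1)$. So $g=(1,1,-1)^T$, with the whole positive orthant, is a barrier.

The objectives $w^t=(t,\ \nu+1-t,\ \nu)$, $1\le t\le\nu$, have $w^tg=1$. If $t'\ge t+2$ then $(w^t\wedge w^{t'})g<0$. These objectives therefore need at least $\nu/2$ forms. Yet they have a common optimal solution for every $b$, with surplus vector $0$, $e_1$, $e_2$ or $e_3$.

**Example 4.** Let $L$ consist of the vectors of $\mathbb Z^4$ whose entries all have the same parity. One corner polyhedron has just the vertices $(1,1,0,0)$ and $(0,0,1,1)$, giving $g=(1,1,-1,-1)^T$. The objective
$$w=(1,\ \sqrt2+\sqrt3-1,\ \sqrt2,\ \sqrt3)$$
is generic on $g^\perp$. By (4) it is served by no form.

## 3 A Geometrical Interpretation

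For $n=3$ the objectives, up to scale, fill a triangle with corners $e_1,e_2,e_3$. The edges of the corner polyhedra give walls, which cut this triangle into regions with a common optimal solution.

A form appears as a smaller triangle, lying within one region by Theorem 2(iii). It must point the same way as the large triangle: the line of its $j$th side has $e_j$ on the inner side, and the other two corners on the outer side or on the line.

A wall whose line passes through a corner can bound such triangles on both of its sides. Any other wall separates one corner from two, and can bound a form only on the side of the single corner. On the other side, forms must become smaller as they approach the wall.

In Example 3 the walls join the midpoints of the sides of the large triangle. Each of the three outer regions is a single form. The central region points the wrong way. Forms cover all of its rational interior points (Theorem 1) and almost all of its area (Theorem 13), but infinitely many are needed. The new barriers of Theorem 6 lie inside this region, although the optimal solution does not change across them. Their nested limit is an objective which no form serves.
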